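# Online Learning with Non-Convex Losses and a Variation Budget: A Threshold at 45 Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with the two classes of non-convex losses considered by Gao et al. [2018]. We bound the total variation $V_T$ of the loss *functions* and leave their minimizers free to move. For losses satisfying the acute angle condition with cosine $Z$, we find a sharp threshold: a dimension-free sublinear bound on the non-stationary regret is possible if and only if $Z\ge 1/\sqrt2$. For $1/\sqrt2<Z<1$, if the assumptions hold on a ball around the decision set, the minimax regret with gradient feedback is $\Theta(V_T\log(T/V_T))$ for $1\le V_T\ll T$. Below the threshold, every randomized algorithm suffers linear regret up to a horizon exponential in the dimension $n$, however small $V_T>0$ is. The transition occurs at the same angle under two-point bandit feedback. For weakly pseudo-convex losses in fixed dimension $n\ge3$, the deterministic minimax regret with value and gradient feedback is $\Theta(T^{1-1/n}V_T^{1/n}+T^{1-1/(n-1)})$, which is the rate for arbitrary Lipschitz losses in dimension $n-1$.

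## 1 Introduction

In online learning, a player picks a point $x_t$ from a convex set $\mathcal X\subset\mathbf R^n$ in each period $t=1,\dots,T$, and then receives some information about a loss $f_t$. When the environment changes, performance is measured by the *non-stationary regret*

$$\mathrm{Regret}_T^{NS}=\sum_{t=1}^T\big(f_t(x_t)-f_t(z_t)\big),\qquad z_t\in\arg\min_{x\in\mathcal X}f_t(x).$$

This quantity can be sublinear only if the change is limited. Yang et al. [2016] bound the *path length* $P_T=\sum_t\|z_t-z_{t+1}\|$. Besbes et al. [2015] impose a *variation budget*

$$\sum_{t=1}^{T-1}\sup_x|f_t(x)-f_{t+1}(x)|\le V_T.\tag{1}$$

For convex losses either restriction gives dimension-free sublinear regret. For example, Besbes et al. [2015] obtain $O(V_T^{1/3}T^{2/3})$ from noisy gradients. If the whole function is revealed, the optimal regret is of order $1+V_T$ (see Campolongo and Orabona [2021]).

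For non-convex losses, Gao et al. [2018], building on Hazan et al. [2015], studied *weak pseudo-convexity* (WPC) and the stronger *acute angle* condition. They proved that Online Normalized Gradient Descent (ONGD) and a two-point bandit variant have regret $O(\sqrt{T(1+P_T)})$. Their abstract describes the budget as the temporal variation of the loss functions, whereas their theorems concern the path length. This paper asks what is true under (1).

Path-length bounds do not answer this question. Both conditions allow nearly flat regions, so the minimizer can jump a constant distance in every period at a negligible cost in (1). Nor does later work appear to address it. Roy et al. [2019] use (1) for measures of stationarity, and return to the path length to bound the regret of weakly quasi-convex losses. The best applicable bound that we know is $O(T^{\frac{n+2}{n+3}}V_T^{\frac1{n+3}})$, proved by Héliou et al. [2021] for arbitrary Lipschitz losses with value feedback.

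Let $Z$ be the cosine in the acute angle condition. Our results are the following.

- If $Z>1/\sqrt2$, ONGD has regret $O(\sqrt{T(1+V_T)})$ in every dimension. Its regret remains dimension-free and sublinear at $Z=1/\sqrt2$ (Theorem 1).
- If $Z>1/\sqrt2$ and the assumptions hold on a ball around $\mathcal X$, an adaptive stepsize gives regret $O((1+V_T)\log\frac{2T}{1+V_T})$, and the logarithm is necessary when $Z<1$ (Theorems 2 and 5). One comparison per period gives $O((n+\log T)(1+V_T)\log T)$ (Theorem 3).
- If $Z<1/\sqrt2$, every algorithm has regret $\Omega(\min\{T,e^{cn}\})$ for large $n$ and every $V_T>0$ (Theorem 4).
- In fixed dimension, WPC is worth exactly one dimension to a deterministic player who observes values and gradients (Theorem 6).

The threshold has a geometric explanation. The minimizer cannot be tracked, so the player must track a sublevel set. The negative gradient lies within angle $\arccos Z$ of the direction to the minimizer, and we show that the direction to the sublevel set does too. These two directions must therefore make an acute angle when $2\arccos Z<\pi/2$. Above that value they can be orthogonal in every period.

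Several of our tools have precedents. Adapting a stepsize to the recent displacement is the idea of cumulative step-size adaptation (Hansen and Ostermeier [2001]). Hiding a direction by concentration of measure is used in lower bounds for approximately convex optimization (Singer and Vondrák [2015], Risteski and Li [2016]). Section 6 uses the restarts of Besbes et al. [2015], a standard branch-and-bound search (cf. Munos [2011]), and a resisting oracle in the sense of Nemirovski and Yudin [1983].

Section 2 contains the definitions and two geometric lemmas. Sections 3 and 4 give the algorithms for first-order and zeroth-order feedback, and Section 5 gives the lower bounds. Section 6 treats WPC losses, and Section 7 lists what remains open.

## 2 Problem Setup

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbf R^n$, $n\ge2$, and let $\mathcal X\subseteq\mathbb B$ be a convex body. The assumptions are imposed on a set $\mathcal Y$, which is either $\mathcal X$, as in Gao et al. [2018], or $3\mathbb B$. Every loss is continuously differentiable, with $\|\nabla f\|\le1$ on $\mathcal Y$. Other radii and Lipschitz constants follow by scaling. We write $u_f(x)=\nabla f(x)/\|\nabla f(x)\|$, with $u_f(x)=0$ if the gradient vanishes.

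**Definition 1 (Acute Angle)** *Let $0<Z\le1$. A loss $f$ is $Z$-acute on $\mathcal Y$ if there is $z\in\mathcal X$ with $u_f(x)^\top(x-z)\ge Z\|x-z\|$ for all $x\in\mathcal Y$.*

**Definition 2 (Weak Pseudo-Convexity)** *A loss $f$ is $K$-WPC if it has a minimizer $z$ over $\mathcal X$ with $f(x)-f(z)\le K\,u_f(x)^\top(x-z)$ for all $x\in\mathcal X$.*

In both cases $f$ is nondecreasing along segments issuing from $z$. In particular, a $Z$-acute loss is minimized at $z$ and is $(1/Z)$-WPC.

**Definition 3 (Uncertainty Sets)** *Put $\mathrm{Var}(s,t)=\sum_{i=s}^{t-1}\sup_{\mathcal Y}|f_{i+1}-f_i|$. The set $\mathcal A_Z(\mathcal Y)$ consists of the sequences of $Z$-acute losses on $\mathcal Y$ with $\mathrm{Var}(1,T)\le V_T$. The set $\mathcal W_K$ is defined likewise for $K$-WPC losses, with $\mathcal Y=\mathcal X$.*

The sequence is fixed before play begins, and the regret of a randomized player is taken in expectation.

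Our analysis follows sublevel sets whose level rises with the variation. Given a starting period $s$ and $c\ge0$, define

$$W_t=\{y\in\mathcal Y:\ f_t(y)\le f_s(z_s)+c+\mathrm{Var}(s,t)\},\qquad t\ge s.\tag{2}$$

Directly from the definition,

$$z_t\in W_t\subseteq W_{t+1},\qquad f_t(y)-f_t(z_t)\le c+2\,\mathrm{Var}(s,t)\quad\text{for }y\in W_t.\tag{3}$$

These sets need not be convex. The first lemma shows that the direction from such a set to an outside point still obeys the angle condition.

**Lemma 1** *Let $f$ be $Z$-acute on $\mathcal Y$, and let $W\subseteq\mathcal Y$ be a nonempty sublevel set. Let $x\in\mathcal Y\setminus W$, let $p$ be a nearest point of $W$, and put $d=\|x-p\|$ and $\nu=(x-p)/d$. Then*
$$\nu^\top(x-z)\ge Z\|x-z\|+(1-Z)d.$$

**Proof:** We claim that $\nu^\top(p-z)\ge Z\|p-z\|$. Assume $p\ne z$, put $e=(p-z)/\|p-z\|$, and take $0<\lambda<Z$. The vector $w=\lambda\nu-e$ is a positive combination of $x-p$ and $z-p$, so it is a feasible direction for $\mathcal Y$ at $p$. Also $u_f(p)^\top w\le\lambda-Z<0$. Hence $p+sw\in W$ for small $s>0$. Since $p$ is nearest to $x$, we get $\nu^\top w\le0$, that is, $\nu^\top e\ge\lambda$. Letting $\lambda\uparrow Z$ proves the claim. Finally,
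$$\nu^\top(x-z)=d+\nu^\top(p-z)\ge d+Z(\|x-z\|-d).\qquad\square$$

We will combine Lemma 1 with an elementary inequality. If $\|u\|,\|\nu\|\le1$, $\|e\|=1$ and $(u+\nu)^\top e\ge\sigma\ge0$, then expanding $\|u+\nu\|^2$ gives

$$u^\top\nu\ge\sigma^2/2-1.\tag{4}$$

The second lemma says that the minimizer lies deep inside each sublevel set.

**Lemma 2** *Let $f$ be $Z$-acute on $3\mathbb B$, with $Z\ge1/\sqrt2$. A nonempty sublevel set $W\subseteq3\mathbb B$ of diameter $D$ contains $z+\frac D{72}\mathbb B$.*

**Proof:** Since $W$ is star-shaped about $z$, it contains a point $y$ with $\|y-z\|=D/3\le2$. Let $\|y'-z\|\le D/72$, and use polar coordinates about $z$ in a plane containing $z$, $y$ and $y'$. The spiral $r=(D/3)e^{-\phi}$ starting at $y$ stays in $3\mathbb B$. Its velocity makes angle $3\pi/4$ with the outward radius, while the gradient makes angle at most $\pi/4$ with that radius. Thus $f$ does not increase along the spiral. After turning through at most $\pi$, the spiral meets the ray through $y'$ at radius at least $e^{-\pi}D/3\ge D/72$. Hence $f(y')\le f(y)$. $\square$

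## 3 The First-Order Setting

In this section the player observes only $u_t=u_{f_t}(x_t)$. ONGD is the iteration $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta u_t)$, where $\Pi_{\mathcal X}$ is the Euclidean projection.

**Theorem 1** *Let $Z\ge1/\sqrt2$ and $1+V_T\le T$. On every sequence in $\mathcal A_Z(\mathcal X)$, ONGD with $\eta=\sqrt{(1+V_T)/T}$ satisfies*
$$\mathrm{Regret}_T^{NS}\le\min\left\{\frac{12\sqrt{T(1+V_T)}}{2Z^2-1},\ 27\,T^{3/4}(1+V_T)^{1/4}\right\}.$$

**Proof:** Fix $s$, take $c=0$ in (2), and put $d_t=\mathrm{dist}(x_t,W_t)\le2$. Always $d_{t+1}\le d_t+\eta$. If $d_t>0$, take $p$ and $\nu$ as in Lemma 1. Since $\|x_t-z_t\|\le2$, inequality (4) applies with $\sigma=2Z+(1-Z)d_t/2$ and yields
$$u_t^\top\nu\ge2Z^2-1+Z(1-Z)d_t.$$
The losses are also $(1/\sqrt2)$-acute, so the same inequality gives $u_t^\top\nu\ge d_t/5$.

Put $\mu=\max\{2Z^2-1,\sqrt{\eta/5}\}\le1$. Whenever $d_t\ge\eta/\mu$, we have $u_t^\top\nu\ge\mu$. Since $p\in W_{t+1}\subseteq\mathcal X$, in that case
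$$d_{t+1}^2\le\|x_t-\eta u_t-p\|^2\le d_t^2-2\eta\mu d_t+\eta^2\le d_t^2-\eta\mu d_t,$$
and so $d_{t+1}\le d_t-\eta\mu/2$. It follows that $d_t\le2\eta/\mu$ for $t\ge s+\tau$, where $\tau=\lceil4/(\eta\mu)\rceil\le5/(\eta\mu)$.

For each $t>\tau$, choose $s=t-\tau$. By (3), the regret in period $t$ is at most $2\,\mathrm{Var}(t-\tau,t)+2\eta/\mu$. The total is therefore at most
$$2\tau+2\tau V_T+2T\eta/\mu\le12\sqrt{T(1+V_T)}/\mu.\qquad\square$$

A much smaller regret is possible if the stepsize adapts to the size of the sublevel sets. For the rest of this section and the next, let
$$\mathcal Y=3\mathbb B,\qquad\kappa=Z-1/\sqrt2>0,\qquad A=9/\kappa,\qquad m=\lceil11000/\kappa^2\rceil.$$
Each step of Algorithm 1 occupies $N$ periods. With gradient feedback we take $N=1$ and $g=u_t$. Larger $N$ is used in Section 4.

---

**Algorithm 1** Adaptive Online Normalized Gradient Descent

**Input:** $\mathcal X$, $\kappa$, integers $L,N\ge1$
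**Initialization:** $x\in\mathcal X$, $\eta=\epsilon:=2^{-L}$
**repeat** (each pass is called a *batch*)

1. Set $x^0=x$.
2. Perform $m$ steps. In each, spend $N$ periods at the base point $x$ to obtain a vector $g$, and set $x\leftarrow\Pi_{\mathcal X}(x-\eta g)$.
3. If $\|x-x^0\|>m\kappa\eta/4$, set $\eta\leftarrow2\eta$. Otherwise set $\eta\leftarrow\max\{\eta/2,\epsilon\}$.

---

Since $\|x-x^0\|\le2$, the stepsize stays in $[\epsilon,1]$.

**Definition 4 (Valid Step)** *A step at $x$ is valid if $g$ is the average of vectors $u_i\in\mathbb B$, one for each period $i$ of the step, such that $u_i^\top(x-z_i)\ge\|x-z_i\|/\sqrt2$ whenever $\|x-z_i\|\ge\epsilon$.*

The next lemma shows that a valid step makes progress even after it is translated and magnified, provided the minimizers are far away.

**Lemma 3** *Suppose a valid step occupies periods $t,\dots,t+N-1$ and moves $x$ to $x^+$. Let $r\ge\eta$, and suppose $\|x^+-z_i\|\ge Ar$ for all these periods $i$. If $b\ge0$ and $\|y-x^+\|+b\eta\le r$, then*
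$$\mathrm{dist}\big(y+b(x^+-x),W_{t+N}\big)\le\big(\mathrm{dist}(y,W_t)-b\kappa\eta/2\big)_+.$$

**Proof:** We first distribute the projection among the periods. If $x^+=x-\eta g$, put $w_i=u_i$. Otherwise $x-x^+=\eta(g+\lambda q)$, where $\lambda>0$ and $q$ is a unit outer normal of $\mathcal X$ at $x^+$. From $q^\top(x-x^+)\le0$ we get $\lambda\le\frac1N\sum_i(-q^\top u_i)_+$. Choose $\lambda_i\in[0,(-q^\top u_i)_+]$ with average $\lambda$, and put $w_i=u_i+\lambda_iq$. In both cases,
$$\|w_i\|\le1,\qquad x^+=x-\frac\eta N\sum_iw_i,\qquad w_i^\top(x^+-z_i)\ge u_i^\top(x^+-z_i).$$

Consider the polygonal path from $y$ with successive edges $-b\eta w_i/N$. Every point $y'$ on it is within $r$ of $x^+$. Since $r\le2/A$, we have $y'\in\mathcal Y$. Moreover $\|y'-z_i\|\ge8r/\kappa$ and $\|x-z_i\|\ge\epsilon$. Therefore
$$w_i^\top(y'-z_i)\ge u_i^\top(x-z_i)-2r\ge\frac{\|y'-z_i\|}{\sqrt2}-4r\ge\Big(\frac1{\sqrt2}-\frac\kappa2\Big)\|y'-z_i\|.$$

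If $y'\notin W_i$, apply Lemma 1 to $y'$ and $W_i$. Then (4), with $\sigma=\sqrt2+\kappa/2$, gives $w_i^\top\nu\ge\kappa/2$. Thus, as we travel along edge $i$ with velocity $-w_i$, the distance to $W_i$ falls at rate at least $\kappa/2$ wherever it is positive. Each edge takes time $b\eta/N$, and $W_i\subseteq W_{i+1}$. Chaining the edges proves the lemma. $\square$

**Proposition 1** *There is an absolute constant $C$ such that the following holds with $\tau=\lceil CNL/\kappa^4\rceil$. If the losses lie in $\mathcal A_Z(3\mathbb B)$ and all steps are valid, then the base point $x$ in each period $t>\tau$ satisfies*
$$f_t(x)-f_t(z_t)\le72A\epsilon+2\,\mathrm{Var}(t-\tau,t).$$

**Proof:** Put $c=72A\epsilon$. We may assume $c\le2$, since the claim is otherwise trivial. Let $s$ be the first period at or after $t-\tau$ in which a batch starts, and define the sets (2). By (3), it suffices to show that the base point enters these sets within $O(L/\kappa^2)$ batches and never leaves.

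Call the stepsize *small* in period $i$ if $144A\eta\le\mathrm{diam}\,W_i$. The stepsize $\epsilon$ is always small, because $W_s\supseteq z_s+c\mathbb B$.

Apply Lemma 3 with $y=x$, $b=1$ and $r=2\eta$. It shows that each step either reduces the distance to the current set by $\kappa\eta/2$ (or to zero), or ends within $2A\eta$ of one of the step's minimizers $z_i$. If $\eta$ is small, then in the second case the step ends inside $W_i$, by Lemma 2. Let $d$ and $d'$ be the distances to the current set at the start and end of a batch, and put $P=m\kappa/2\ge600A$. We obtain

$$d'\le\max\{d-P\eta,\ 2A\eta\},\qquad\text{and}\qquad d'\le(d-P\eta)_+\ \text{ if }\eta\text{ is small}.\tag{5}$$

*Approach.* Consider the initial run of batches that end with $d'>2A\eta$. Each has $d'\le d-P\eta$. We claim that each either doubles $\eta$ or satisfies

$$d\ge(1+\kappa^2/144)\,d'.\tag{6}$$

Put $b=d'/(4Am\eta)$, so that $bP\eta=\kappa^2d'/72$. If $b<1$, then (6) follows from $d'\le d-P\eta$.

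Suppose $b\ge1$. Let $x^0,\dots,x^m$ be the iterates of the batch, and put
$$y^j=x^0+b(x^j-x^0),\qquad r=2bm\eta=\frac{d'}{2A}.$$
Then $\|y^{j-1}-x^j\|+b\eta\le r$. Every minimizer $z_i$ of the batch belongs to the final set, so $\|x^j-z_i\|\ge d'-m\eta\ge Ar$. Applying Lemma 3 to each step shows that $y^m$ is within $(d-bP\eta)_+$ of the final set. If $\eta$ is not doubled, then $\|y^m-x^m\|\le bP\eta/2$. Hence
$$d'\le(d-\kappa^2d'/72)_++\kappa^2d'/144,$$
which implies (6).

During this run the distance decreases and lies in $[2\epsilon,2]$. So (6) occurs at most $144L/\kappa^2$ times. The doublings exceed the other batches in number by at most $L$. The run therefore has $O(L/\kappa^2)$ batches.

*Capture.* Once a batch ends with $d'\le2A\eta$, the next one starts with $d\le4A\eta$, in terms of its own stepsize. By (5) it also ends with $d'\le2A\eta$. These two bounds therefore hold for all later batches.

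The displacement in such a batch is at most $6A\eta+D'$, where $D'$ is the diameter of its final set. A doubling thus implies $D'>(P/2-6A)\eta\ge288A\eta$, so the doubled stepsize is small. If no doubling occurs in $L$ consecutive batches, the stepsize reaches $\epsilon$, which is also small. Halving preserves smallness, and the diameters never decrease. Hence after at most $L$ further batches the stepsize is small forever.

By (5), one more batch brings the distance to zero. By the one-step statement preceding (5), it then stays zero after every step. $\square$

**Theorem 2** *Let $Z>1/\sqrt2$ and $1+V_T\le T$. On every sequence in $\mathcal A_Z(3\mathbb B)$, Algorithm 1 with $N=1$, $g=u_t$ and $L=\lceil\log_2\frac{2T}{1+V_T}\rceil$ satisfies*
$$\mathrm{Regret}_T^{NS}=O\Big(\kappa^{-4}(1+V_T)\log\frac{2T}{1+V_T}\Big).$$
*The choice $L=\lceil\log_22T\rceil$ needs no knowledge of $V_T$ and gives $O(\kappa^{-4}(1+V_T)\log2T)$. The implied constants are absolute.*

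**Proof:** Every step is valid. Summing Proposition 1 bounds the regret by $2\tau+2\tau V_T+72A\epsilon T$. $\square$

## 4 The Zeroth-Order Setting

The player now chooses two points per period, pays the regret of both, and learns only the sign of the difference of their losses. As in Gao et al. [2018], these points may lie slightly outside $\mathcal X$. We use a symmetric Gaussian version of their sign estimator (see also Saha et al. [2021]). Its analysis needs neither a Lipschitz gradient nor an error bound.

Put $\beta=\kappa/4$, $\Lambda=4\sqrt n/\beta$ and $\delta=\beta\epsilon/(2\Lambda)$. At the base point $x$, draw a standard Gaussian vector $\xi$. If $\|\xi\|\le\Lambda$, play $x\pm\delta\xi$ and set
$$G=\sqrt{\pi/2}\ \mathrm{sign}\big(f(x+\delta\xi)-f(x-\delta\xi)\big)\,\xi.$$
Otherwise play $x$ twice and set $G=0$.

We use the Gaussian isoperimetric inequality (Borell [1975]). It states that if a Borel set has standard Gaussian measure $\Phi(a)$, where $\Phi$ is the normal distribution function, then its open $r$-neighborhood has measure at least $\Phi(a+r)$.

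**Lemma 4** *Let $f$ be $Z$-acute on $3\mathbb B$. Then $\|\mathsf EG\|\le1$. If $\|x-z\|\ge\epsilon$, then also $(\mathsf EG)^\top(x-z)\ge(Z-2\beta)\|x-z\|$.*

**Proof:** The first claim holds because $\mathsf E|v^\top\xi|=\sqrt{2/\pi}$ for every unit vector $v$.

For the second, put $e=(x-z)/\|x-z\|$, $Z'=Z-\beta$, $\Omega=\Lambda\mathbb B$ and $q(\xi)=f(x+\delta\xi)-f(x-\delta\xi)$. By Markov's inequality, $p:=\Pr(\xi\notin\Omega)\le\beta^2/16$.

For $\xi\in\Omega$, the unit vectors from $z$ toward $x\pm\delta\xi$ are within $2\delta\Lambda/\epsilon=\beta$ of $e$. Hence $u_f(x\pm\delta\xi)^\top e\ge Z'$. It follows that, within $\Omega$, the function $q$ increases strictly along every direction in the convex cone
$$\mathcal C=\{s(e+w):s>0,\ \|w\|<Z'\}.$$

Define the open set $S=\{\xi\in\Omega:q(\xi)\ge0\}+\mathcal C$. In the interior of $\Omega$ it coincides with $\{q>0\}$. The function $q$ is odd, and its zero set in $\Omega$ is null. Therefore $|\Pr(\xi\in S)-\frac12|\le p/2$. Write $\Pr(\xi\in S)=\Phi(a)$.

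Since $S+\mathcal C\subseteq S$, the set $S-se$ contains the open $Z's$-neighborhood of $S$. Thus $\Pr(\xi+se\in S)\ge\Phi(a+Z's)$ for $s\ge0$, with equality at $s=0$. Differentiating at $s=0$, and using the concavity of $\Phi'\circ\Phi^{-1}$, we get
$$\mathsf E[\mathbf 1_S(\xi)\,\xi^\top e]\ge Z'\Phi'(a)\ge Z'(1-p)/\sqrt{2\pi}.$$
By oddness and the Cauchy–Schwarz inequality,
$$\mathsf E\,G^\top e=\sqrt{2\pi}\,\mathsf E[\mathbf 1_{S\cap\Omega}(\xi)\,\xi^\top e]\ge Z'(1-p)-\sqrt{2\pi p}\ge Z'-4\sqrt p\ge Z-2\beta.\qquad\square$$

**Theorem 3** *Let $Z>1/\sqrt2$ and $T\ge2$. Run Algorithm 1 with*
$$L=\lceil\log_22T\rceil,\qquad N=\lceil C'\kappa^{-2}(n+\log T)\rceil,\qquad g=\frac1{(1+\beta)N}\sum_iG_i,$$
*where $G_i$ is the estimator from period $i$ and $C'$ is a sufficiently large absolute constant. On every sequence in $\mathcal A_Z(3\mathbb B)$, the expected regret is $O\big(\kappa^{-6}(n+\log T)(1+V_T)\log T\big)$.*

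**Proof:** Condition on the history before a step. The vectors $G_i$ of the step are then independent. For a unit vector $v$ we have $|v^\top G_i|\le\sqrt{\pi/2}\,|v^\top\xi_i|$, so $v^\top G_i$ is sub-Gaussian with an absolute constant.

Put $\Delta=\frac1N\sum_i(G_i-\mathsf EG_i)$. The sub-Gaussian tail bound, applied on a $\frac12$-net of the sphere with at most $5^n$ points, gives
$$\Pr(\|\Delta\|>\beta)\le2\cdot5^ne^{-c'N\beta^2}\le T^{-2},$$
where $c'>0$ is absolute.

If $\|\Delta\|\le\beta$, the vectors $u_i=(\mathsf EG_i+\Delta)/(1+\beta)$ lie in $\mathbb B$ and average to $g$. By Lemma 4 they satisfy Definition 4, since $(Z-3\beta)/(1+\beta)\ge Z-4\beta=1/\sqrt2$. So all steps are valid with probability at least $1-1/T$, and the complementary event contributes $O(1)$ to the expected regret. The played points are within $\epsilon$ of the base point. Summing Proposition 1 completes the proof. $\square$

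## 5 The Lower Bounds

In this section $\mathcal X=\mathbb B$, and we allow a player stronger than those above. It may randomize, chooses two points of $3\mathbb B$ simultaneously in each period, observes values and gradients at both, and pays only for the better one. The hard sequences lie in $\mathcal A_Z(3\mathbb B)\subseteq\mathcal A_Z(\mathbb B)$. The bounds therefore apply to every setting considered so far.

For $0<Z<1$, put $\omega=\sqrt{1-Z^2}$. We use the elementary fact that

$$v\ne0\ \text{ and }\ \|g-v\|\le\omega\|v\|\quad\Longrightarrow\quad g\ne0\ \text{ and }\ \cos(g,v)\ge Z.\tag{7}$$

Also, the nonzero vectors $g$ with $\cos(g,v)\ge Z$ are closed under addition.

**Theorem 4** *For each $0<Z<1/\sqrt2$ there is $\rho>0$ with the following property. For all $n\ge3$, all $V_T>0$ and every player, some sequence in $\mathcal A_Z(3\mathbb B)$ forces expected regret at least $\rho T_0/2$, where*
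$$T_0=\min\Big\{T,\ \Big\lfloor\tfrac16e^{(n-2)\rho^2/18}\Big\rfloor\Big\}.$$

**Proof:** Since $\omega>1/\sqrt2$, we can fix $\rho>0$ with

$$2\omega(1/\sqrt2-6\rho)\ge1,\qquad\omega(1-6\rho)\ge1/\sqrt2+\rho.\tag{8}$$

Assume $T_0\ge1$. We define the first $T_0$ losses and repeat the last one afterwards. Each loss is a fixed flat-bottomed well plus a tiny changing term.

*The losses.* Let $a,b_1,\dots,b_{T_0}$ be unit vectors with $|a^\top b_t|\le\rho$, and put $z_t=(a+b_t)/2$. Both $\|z_t\|$ and $\|z_t-a\|$ are within $\rho$ of $1/\sqrt2$. Let $Q_t$ be the orthogonal projection onto the plane spanned by $a$ and $b_t$.

On this plane, clip the function $v\mapsto a^\top v$ to the interval $[-w(v),w(v)]$, where $w(v)=(4\rho-\|v\|)_+$. Then convolve with a smooth radial probability density supported in the disc of radius $\rho$. The resulting function $\Psi_t$ is smooth and $1$-Lipschitz. It equals $a^\top v$ for $\|v\|\le\rho$ and vanishes for $\|v\|\ge5\rho$.

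Let $F$ be smooth, with $0\le F'\le\frac12$, equal to $0$ on $[0,1-6\rho]$ and to $\rho$ on $[1-2\rho,\infty)$. With $\lambda=\min\{\frac1{18},\frac{V_T}{32T}\}$, define
$$h_t(x)=\|x\|^2-2z_t^\top x+\Psi_t(Q_tx),\qquad f_t(x)=F(\|x-a\|)+\lambda h_t(x).$$
On $3\mathbb B$ we have $|h_t|\le16$ and $\|\nabla h_t\|\le9$. So the gradient bound and the variation budget hold.

*The angle.* Let $x\ne z_t$. The vector $\nabla h_t(x)$ differs from $2(x-z_t)$ by at most $1$ in norm, and differs only where $\|Q_tx\|\le5\rho$. At such points $\|x-z_t\|\ge1/\sqrt2-6\rho$. By (7) and (8), $\nabla h_t(x)\ne0$ and $\cos(\nabla h_t(x),x-z_t)\ge Z$.

Where the well has a nonzero gradient, that gradient points along $x-a$, and $\|x-a\|\ge1-6\rho$. By (8), $\|z_t-a\|\le\omega\|x-a\|$. So (7) gives $\cos(x-z_t,x-a)\ge Z$.

Hence $f_t$ is $Z$-acute with minimizer $z_t$. Note that $z_t$ also minimizes $h_t$, and that $F(\|z_t-a\|)=0$.

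*The feedback.* On the open set $\{\|Q_tx\|<\rho\}$ we have $\|x-a\|>1-\rho$. There the regret is at least $\rho$, and $f_t$ coincides with
$$\tilde f_t(x)=\rho+\lambda(\|x\|^2-b_t^\top x),$$
which does not involve $a$.

Now draw $a,b_1,\dots,b_{T_0}$ independently and uniformly from the unit sphere, and run the player against the functions $\tilde f_t$. Its two points in period $t$ are independent of $(a,b_t)$.

The projection of a unit vector onto a uniformly random plane has norm at least $r\in[0,1]$ with probability $(1-r^2)^{(n-2)/2}$. Hence, for each point $x$ played in period $t$, the event $\|Q_tx\|\ge\rho$ has probability at most $e^{-(n-2)\rho^2/18}$. The same bound holds for the event $|a^\top b_t|>\rho$.

With probability at least $1/2$, none of these $3T_0$ events occurs. In that case $\{f_t\}$ is admissible, and by induction the player acts against it exactly as against $\{\tilde f_t\}$. The regret is then at least $\rho T_0$. Averaging over the admissible draws gives a fixed sequence with the claimed expected regret. $\square$

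These losses are infinitely differentiable, and the Lipschitz constant of their gradients is bounded in terms of $Z$ alone. Theorem 4 also shows a discontinuity at $V_T=0$, where the path length vanishes and ONGD has dimension-free regret $O(\sqrt T)$ by Gao et al. [2018].

We next show that Theorem 2 is tight.

**Theorem 5** *For each $0<Z<1$ there is $c>0$ such that, if $1\le V_T\le cT$, every player has expected regret at least $cV_T\log(T/V_T)$ on some sequence in $\mathcal A_Z(3\mathbb B)$.*

**Proof:** Put $\ell=\lfloor\frac12\log_2(T/V_T)\rfloor$ and $r_k=2^{-k}$. Draw independent uniform bits $\sigma_1,\dots,\sigma_\ell\in\{0,1\}$. With $e_1$ the first coordinate vector, set
$$c_k=\omega\sum_{j=1}^k\sigma_jr_je_1\quad(0\le k\le\ell),\qquad z=c_\ell.$$
Then $\|c_j-c_k\|\le\omega r_k$ for $j\ge k$. Define
$$f(x)=\sum_{k=0}^\ell\psi_k(\|x-c_k\|).$$
Here the $\psi_k$ are fixed smooth nondecreasing functions with $\psi_k(0)=\psi_k'(0)=0$. The derivative $\psi_k'$ is positive exactly on $(r_k,4r_k)$, except that the interval is $(1,\infty)$ for $k=0$ and $(0,4r_\ell)$ for $k=\ell$. The function $\psi_\ell$ has slope at most $\frac12$ and total rise $r_\ell$. The others are scaled so that their maximal slopes sum to at most $\frac12$ and their rises sum to at most $r_\ell$. Thus $f$ is $1$-Lipschitz, and $0=f(z)\le f\le2r_\ell$.

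Let $x\ne z$. By (7), every nonzero gradient of a term has cosine at least $Z$ with $x-z$. At least one term has a nonzero gradient. Indeed, take the first $k$ with $\|x-c_k\|>r_k$, or $k=\ell$ if there is none, and note that $\|x-c_k\|\le3r_k$ if $k\ge1$. So $f$ is $Z$-acute.

After each query $x$, reveal bits in order until the number $k$ of known bits satisfies $\|x-c_k\|>5r_k$ or $k=\ell$. If $k<\ell$, then $\|x-c_j\|>4r_j$ for all $j\ge k$. In that case the feedback is determined by the known bits, and $f(x)\ge r_\ell$. The remaining bits are still uniform.

Suppose $k$ bits are known before a query $x$. More than $j$ new bits are revealed only if $k+j<\ell$ and $\|x-c_{k+j}\|\le5r_{k+j}$. The point $c_{k+j}$ is uniform on $2^j$ collinear points spaced $\omega r_{k+j}$ apart, and at most $11/\omega$ of them satisfy this inequality. So a query reveals at most $22/\omega$ bits in expectation.

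Put $\tau=\lfloor\omega\ell/88\rfloor$. By Markov's inequality, with probability at least $1/2$, fewer than $\ell$ bits are known after $\tau$ periods. The expected regret over these periods is therefore at least $\tau r_\ell/2$.

Use $J=\lceil V_T2^{\ell-1}\rceil$ independent copies of $f$ for $\tau$ periods each, and keep the last one afterwards. This fits the horizon, since $J\tau\le V_T4^\ell\le T$. The variation is at most $2(J-1)r_\ell\le V_T$. The expected regret is at least $V_T\tau/4$, which gives the claim for sufficiently small $c$. $\square$

## 6 The Weakly Pseudo-Convex Setting

By Theorem 4, $K$-WPC losses admit no dimension-free sublinear bound once $K>\sqrt2$. We now determine the rate in a fixed dimension $n\ge3$. In this section the player is deterministic, chooses one point $x_t\in\mathcal X$ per period, and observes $f_t(x_t)$ and $\nabla f_t(x_t)$.

Cutting planes cannot locate the minimizer, because different cuts refer to different minimizers. The next lemma shows that they still remove one dimension. We use Grünbaum's theorem [1960]: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

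**Lemma 5** *Let $0<\epsilon\le1$. Suppose the losses are $K$-WPC and differ pairwise by at most $\delta$ on $\mathcal X$. In $\lceil3n\log(1/\epsilon)\rceil+1$ periods, without knowing $\delta$, the player can find a union $Y\subseteq\mathcal X$ of at most $n+1$ points and $n+1$ hyperplane sections such that*
$$\min_Yf_1\le f_1(z_1)+2K\epsilon+2\delta.$$

**Proof:** Starting from $\mathcal X$, play the centroid $x_t$ of the current body, and keep the points $y$ with $u_t^\top(x_t-y)\ge0$. If the gradient vanishes, then $x_t$ minimizes $f_t$, and we let $u_t$ be any unit vector. The final body has volume less than $\epsilon^n\,\mathrm{vol}(\mathcal X)$.

The convex sets $H_t=\{y\in\mathcal X:u_t^\top(x_t-y)\ge2\epsilon\}$ have no common point $y$. Otherwise $(1-\epsilon)y+\epsilon\mathcal X$ would survive all the cuts. By Helly's theorem, there is a set $I$ of at most $n+1$ indices with $\bigcap_{t\in I}H_t=\emptyset$. Let $Y$ consist of the points $x_t$ and the sections $\{y\in\mathcal X:u_t^\top(x_t-y)=2\epsilon\}$, for $t\in I$.

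Choose $t\in I$ with $z_1\notin H_t$. There are two cases.

- If $z_t\notin H_t$, then WPC gives $f_t(x_t)\le f_t(z_t)+2K\epsilon\le f_t(z_1)+2K\epsilon$.
- If $z_t\in H_t$, the segment from $z_t$ to $z_1$ meets the section at a point $y$. By monotonicity along this segment, $f_t(y)\le f_t(z_1)$.

In either case, replacing $f_t$ by $f_1$ costs at most $2\delta$. $\square$

**Theorem 6** *Let $\mathcal X=\mathbb B$, $n\ge3$, $K\ge288$ and $0<V_T\le T$. The deterministic minimax regret over $\mathcal W_K$ is*
$$\Theta\big(T^{1-1/n}V_T^{1/n}+T^{1-1/(n-1)}\big),$$
*with constants depending only on $n$ and $K$. The upper bound holds for every $K$ and every $\mathcal X$.*

**Proof:** Divide the horizon into blocks of length $B=\min\{T,\lceil(T/V_T)^{(n-1)/n}\rceil\}$, the last possibly shorter. The claimed rate is of order $TB^{-1/(n-1)}$, and $BV_T$ is at most of this order.

*Upper bound.* Restart in each block, and index its periods from $1$. It suffices to bound the regret of a block with variation $\delta$ by $O(B^{1-1/(n-1)}+B\delta)$.

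First apply Lemma 5 with $\epsilon=1/B$, at cost $O(1+n\log B)$. Then choose $2^{-k}$-nets $Y_k\subseteq Y$ of size $O(2^{k(n-1)})$, and proceed in stages until the block ends. Stage $0$ plays all of $Y_0$. Let $v_k$ be the least value observed in stages $0,\dots,k$. The *survivors* of stage $k$ are its points with observed value at most $v_k+2^{-k}$, together with a point where $v_k$ was observed. Stage $k+1$ plays all points of $Y_{k+1}$ within $2^{1-k}$ of a survivor.

Let $y^\circ$ minimize $f_1$ over $Y$, and let $y_k\in Y_k$ be nearest to it. We claim that
$$v_k\le f_1(y^\circ)+\delta+2^{-k}.$$
This is clear if stage $k$ plays $y_k$. Otherwise, for some $j<k$, stage $j$ plays $y_j$ and stage $j+1$ does not play $y_{j+1}$. Then $y_j$ did not survive, so $v_k\le v_j<f_1(y^\circ)+\delta$.

By the claim and Lemma 5, each period of stage $k+1$ has regret at most $4\cdot2^{-k}+2K/B+6\delta$. Put $k_0=\lfloor(\log_2B)/(n-1)\rfloor$. Stage $0$ costs $O(1)$, and the terms $4\cdot2^{-k}$ sum to
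$$O\Big(\sum_{k\le k_0}2^{k(n-2)}+B2^{-k_0}\Big)=O(B^{1-1/(n-1)}).$$
This proves the upper bound.

*Lower bound.* Put $\epsilon=B^{-1/(n-1)}/9$ and $\lambda=\min\{\epsilon/16,V_T/(8T)\}$. Write $x=(s,y)\in\mathbf R\times\mathbf R^{n-1}$. For $z=(\sigma,y^*)$ with $\sigma=\pm\frac12$ and $\|y^*\|\le\frac12$, put $a=s-\sigma$ and $b=\|y-y^*\|\le\frac32$. Define
$$h(x)=a^2+\chi(a)b^2,\qquad f_z(x)=F(b)+\lambda h(x).$$
Here $\chi$ is smooth, with $0\le\chi\le\frac1{72}$ and $|\chi'|\le\frac19$. It equals $\frac1{72}$ for $|a|\le\frac14$ and vanishes for $|a|\ge\frac12$. The function $F$ is smooth, with $0\le F'\le\frac12$. It vanishes on $[0,\epsilon]$ and equals $\epsilon$ on $[4\epsilon,\infty)$.

Since $|\chi'(a)|b^2\le|a|$, we have
$$\nabla h^\top(x-z)\ge h,\qquad\tfrac1{72}\|x-z\|^2\le h\le\|x-z\|^2,\qquad\|\nabla h\|\le4\|x-z\|.$$
Hence $\|\nabla f_z\|\le1$, and $\nabla h^\top(x-z)\ge\|\nabla h\|\|x-z\|/288>0$ for $x\ne z$. We check WPC in two cases.

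- If $b\le\epsilon$, then $\nabla f_z=\lambda\nabla h$ and $f_z(x)\le\|x-z\|$.
- If $b>\epsilon$, then $\nabla f_z^\top(x-z)\ge F'(b)b+\lambda\|\nabla h\|b/288$. This is positive and at least $\|\nabla f_z\|b/288$. Also $f_z(x)\le b/2+4\lambda\le b$.

So $f_z$ is $288$-WPC, with minimum $f_z(z)=0$.

When the player chooses $x_t=(s_t,y_t)$, pick $\sigma_t=\pm\frac12$ with $|s_t-\sigma_t|\ge\frac12$. Report the value $\epsilon+\lambda(s_t-\sigma_t)^2$ and the gradient $2\lambda(s_t-\sigma_t)e_1$. At the end of the block, choose $y^*$ with $\|y^*\|\le\frac12$ at distance at least $4\epsilon$ from every $y_t$ of the block. Such a point exists by comparing volumes, since $B(8\epsilon)^{n-1}<1$.

The losses $f_t=f_{(\sigma_t,y^*)}$ agree with all the reports. Their variation is at most $(\lceil T/B\rceil-1)\epsilon+4\lambda T\le V_T$. Since the player is deterministic, this fixed sequence forces regret at least $\epsilon T=TB^{-1/(n-1)}/9$. $\square$

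For arbitrary $1$-Lipschitz losses the same proof applies, with $Y=\mathcal X$ in the upper bound and the losses $F(\|x-z\|)$ in the lower bound. It gives the same formula with $n+1$ in place of $n$. In this sense WPC is worth exactly one dimension.

## 7 Concluding Remarks

Under a path-length budget, every acute angle gives dimension-free regret. Under a variation budget, this holds precisely for angles of at most $45^\circ$. Across that angle the minimax regret in high dimension jumps from $V_T\log(T/V_T)$ to $T$.

Several questions remain open. We do not know the optimal rate at exactly $45^\circ$, or whether Theorems 2 and 3 hold when the assumptions are imposed only on $\mathcal X$. Our zeroth-order bounds leave a gap of about $n+\log T$. Finally, the lower bound in Theorem 6 covers only deterministic players, and we do not know whether randomization changes its exponent.
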